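\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\conp}{\ensuremath{\mathrm{coNP}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\proofpart}[1]{\par\smallskip\noindent\textbf{#1}\ }
\newcommand{\proofonlyif}{\par\smallskip\textit{Only if:}\quad}
\newcommand{\proofif}{\par\smallskip\textit{If:}\quad}

\title{Two Short Reductions for Verifying Core Stability\\ in Altruistic Hedonic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an altruistic hedonic game, players judge a coalition partly by how much their friends in it like it.
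Rothe and Schlotter~\cite{RS} proved that verifying core stability is $\conp$-complete in four such models: equal treatment and altruistic treatment, each with average-based or minimum-based aggregation.
Their proof consists of three reductions built from three kinds of gadgets.
We prove the same result by two short reductions that need none of these gadgets.
In the same four models, our reductions also show that verifying \emph{strict} core stability is $\conp$-complete, which they left open.
In the two average-based models, hardness holds even if the network of friends is a split graph and all but one of the given coalitions are singletons.
\end{abstract}

\section{Introduction}

A hedonic game describes players who are to be partitioned into coalitions and who care only about the members of their own coalition.
A partition is \emph{core-stable} if no group of players could all gain by leaving their coalitions and forming a new one.
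It is \emph{strictly core-stable} if no group could do so with some member gaining and none losing.
The \emph{verification problem} for either notion asks whether a given partition has the property.
An introduction to the area can be found in the chapter by Aziz and Savani~\cite{AS}.

This paper concerns the \emph{altruistic hedonic games} of Nguyen \emph{et al.}~\cite{NRRRS} and Kerkmann \emph{et al.}~\cite{KNRRRSW}.
Their starting point is the friend-oriented model of Dimitrov \emph{et al.}~\cite{DBHS}, in which a player wants many friends in the first place and few enemies in the second.
An altruistic player also looks at the average or the minimum of the valuations of those friends who share the coalition.
The player's own valuation may take priority (\emph{selfish first}, SF), count like that of any friend (\emph{equal treatment}, EQ), or merely break ties (\emph{altruistic treatment}, AL).
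Minimum-based EQ preferences also arise in the work of Bullinger and Kober~\cite{BK} on loyalty.

Verifying core stability was shown to be $\conp$-complete by Chen \emph{et al.}~\cite{CCRS} for friend-oriented preferences and by Kerkmann \emph{et al.}~\cite{KNRRRSW} for SF preferences.
Analogous results for games in which players also care about friends in other coalitions are due to Kerkmann, Cramer, and Rothe~\cite{KCR} and Hoffjan \emph{et al.}~\cite{HKR}.
The work closest to ours is that of Rothe and Schlotter~\cite{RS}, who settled the four hedonic models with EQ or AL preferences.
They give three reductions from \textsc{Clique}, which attach a circulant, dome, or pinched dome gadget to every vertex, every edge, and every vertex--edge incidence of the input graph.
Much of their analysis serves to keep the inner players of these gadgets out of a blocking coalition.

We reprove their result with two reductions, each of which also covers strict core stability.
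In both, the given partition has a single large coalition, and all other players are alone or in pairs, so there are no large gadgets to be kept out.
For the minimum-based models, the large coalition encodes a vertex cover, and it is blocked exactly if there is a smaller one.
For the average-based models, the large coalition is just a clique, and a single inequality shows that a blocking coalition contains an exact cover.

Several ingredients come from earlier work.
Forcing a blocking coalition to have large degrees but few members is the strategy of Rothe and Schlotter~\cite{RS} and, before them, of Chen \emph{et al.}~\cite{CCRS}, who also use a cycle to draw all elements of an instance into the coalition.
The connection between vertex covers and small subgraphs of minimum degree three was used by Amini \emph{et al.}~\cite{APPSS}.
Our first reduction combines these ideas.
Reductions from exact cover in which the element players start in a common coalition are known for SF preferences; see, e.g.,~\cite{KCR}.
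Our second reduction has this form, too, but it enforces exactness through the averaging itself and needs no upper bound on the size of a blocking coalition.

\section{Preliminaries}

An \emph{altruistic hedonic game} (AHG) is given by a simple undirected graph on a set~$N$ of $n$ players, the \emph{network of friends}.
Two distinct players are \emph{friends} if they are adjacent and \emph{enemies} otherwise.
A \emph{coalition} is a nonempty subset of~$N$.
Let $F_i$ be the set of friends of~$i$, and for a coalition $C \ni i$, put $\deg_C(i)=|F_i\cap C|$.
In $i$'s \emph{valuation} of~$C$, each friend in~$C$ counts~$n$ and each enemy in~$C$ counts~$-1$, that is,
\begin{equation}\label{eq:val}
\val_i(C)=(n+1)\deg_C(i)-|C|+1 .
\end{equation}
In particular,
\begin{equation}\label{eq:bounds}
n\deg_C(i)-|C|<\val_i(C)\le n\deg_C(i).
\end{equation}

To treat the four models of interest~\cite{KNRRRSW,RS} together, let
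\[
R_i(C)=
\begin{cases}
(F_i\cap C)\cup\{i\} & \text{under EQ preferences,}\\
F_i\cap C & \text{under AL preferences.}
\end{cases}
\]
The \emph{score} $s_i(C)$ is the average (in an \emph{average-based} AHG) or the minimum (in a \emph{min-based} AHG) of the numbers $\val_j(C)$ with $j\in R_i(C)$; it is zero if $R_i(C)$ is empty.
Note that a player with no friend in~$C$ has score at most zero.
The \emph{utility} of~$i$ from~$C$ is
\[
s_i(C)\quad\text{under EQ}
\qquad\text{and}\qquad
\val_i(C)+w\cdot s_i(C)\quad\text{under AL},
\]
where the weight $w$ is at least~$n^4$.

A \emph{coalition structure}~$\Gamma$ is a partition of~$N$ into coalitions.
We write $\Gamma(i)$ for the part containing~$i$ and abbreviate $s_i(\Gamma(i))$ to $s_i(\Gamma)$.
A coalition~$C$ \emph{blocks}~$\Gamma$ if each $i\in C$ has higher utility from~$C$ than from~$\Gamma(i)$.
It \emph{weakly blocks}~$\Gamma$ if this holds for some $i\in C$ and no $i\in C$ has lower utility from~$C$ than from~$\Gamma(i)$.
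Thus every blocking coalition is weakly blocking, and no coalition of~$\Gamma$ weakly blocks~$\Gamma$.
We call $\Gamma$ \emph{core-stable} if no coalition blocks it, and \emph{strictly core-stable} if no coalition weakly blocks it.

\begin{center}\small
\begin{tabular}{ll}
\toprule
\multicolumn{2}{c}{\textsc{(Strict) Core Verification}}\\
\midrule
\textbf{Given:} & The network of friends of an AHG, and a partition $\Gamma$ of its players.\\
\textbf{Question:} & Is $\Gamma$ (strictly) core-stable in this game?\\
\bottomrule
\end{tabular}
\end{center}

Utilities can be compared in polynomial time, so a (weakly) blocking coalition certifies a negative answer.
Hence both problems belong to $\conp$ in all four models, and only hardness has to be proved.

\begin{example}\label{ex}
Let $N=\{a,b,c,p\}$, where $T=\{a,b,c\}$ is a triangle and the only friend of~$p$ is~$c$.
In~$T$, all valuations and scores equal~$8$.
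In~$N$, the valuations of $a,b,c,p$ are $7,7,12,2$.
Thus $T$ blocks~$\{N\}$ in both min-based models.
In the average-based models, admitting~$p$ lowers the score of~$c$ to $7$ (EQ) or $16/3$ (AL), but raises the scores of $a$ and~$b$ to $26/3$ (EQ) or $19/2$ (AL).
Here, $T$ does not block~$\{N\}$.
\end{example}

We reduce from the following two $\np$-complete problems~\cite{GJ}.
In \textsc{Independent Set}, the input is a graph~$H$ with at least two vertices and an integer $k\ge1$, and we ask whether $\alpha(H)>k$, where $\alpha(H)$ is the largest size of an independent set in~$H$.
Recall that the complements of the independent sets are the \emph{vertex covers}, the vertex sets meeting every edge.
In \textsc{Exact Cover by 3-Sets}, the input is a set~$U$ of $3q$ elements and a family~$\calS$ of three-element subsets of~$U$, and we ask whether $\calS$ contains an \emph{exact cover}, i.e., $q$ pairwise disjoint sets.

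\section{Core Stability in AHGs}

Each reduction produces a coalition structure that has a blocking coalition if the input is a yes-instance, and not even a weakly blocking one otherwise.
This gives $\conp$-hardness for both stability notions at once.
The next observation is the known reason for requiring $w\ge n^4$~\cite{KNRRRSW}.
It lets us argue with scores, and thereby handle EQ and AL preferences simultaneously.

\begin{observation}\label{obs}
In each of the four models, if $s_i(C)>s_i(\Gamma)$ for all $i\in C$, then $C$ blocks~$\Gamma$.
If $C$ weakly blocks~$\Gamma$, then $s_i(C)\ge s_i(\Gamma)$ for all $i\in C$.
\end{observation}

\begin{proof}
It suffices to show that a higher score yields a higher utility, which is trivial under EQ.
Scores are fractions with denominators at most~$n$, so distinct scores differ by at least $1/n^2$.
Under AL, multiplication by~$w$ turns this into a gap of at least~$n^2$.
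This exceeds the difference of any two valuations, as valuations lie between $-(n-1)$ and $n(n-1)$.
\end{proof}

\subsection{Min-Based EQ and AL AHGs}

In the first reduction, every member of a deviating coalition will need three friends.
A player representing an edge finds two of them on a long cycle, and the third has to be an endpoint of the edge.

\begin{theorem}\label{thm:min}
For min-based AHGs with EQ or with AL preferences, verifying core stability and verifying strict core stability are both $\conp$-complete.
\end{theorem}

\begin{proof}
Let $(H,k)$ with $H=(V,E)$ be an instance of \textsc{Independent Set}.
Replacing $H$ by two disjoint copies of itself and $k$ by $2k+1$ preserves the answer, so we may assume that $|V|\ge3$, $k\ge3$, and $\alpha(H)\ne k$.
Obtain $H'=(V\cup W,E')$ from~$H$ by adding a set~$W$ of $k$ new vertices, each adjacent exactly to the vertices in~$V$.
Then all degrees in~$H'$ are at least three, $V$ is a vertex cover of~$H'$, and each independent set of~$H'$ lies within~$V$ or within~$W$.

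\proofpart{Construction.}
The players are the vertices and the edges of~$H'$, a set~$Z$ of $2|E'|$ \emph{cycle players}, and a \emph{partner}~$x^*$ for each $x\in W$.
The friendships are as follows.
\begin{itemize}
\item The players in~$Z$ form a cycle.
\item Each edge player is friends with its two endpoints and with two cycle players, where each cycle player is used for exactly one edge.
\item Each $x\in W$ is friends with~$x^*$.
\end{itemize}
For $X\subseteq V\cup W$, write $C_X=X\cup E'\cup Z$.
Put
\[
P=C_V\qquad\text{and}\qquad \Gamma=\{P\}\cup\bigl\{\{x,x^*\}\mid x\in W\bigr\}.
\]

If $X$ is a vertex cover of~$H'$, then every member of~$C_X$ has at least three friends in~$C_X$.
This applies to~$P$.
Moreover, every member of~$P$ has a friend $j\in P$ with $\deg_P(j)=3$: a cycle or edge player has such a friend in~$Z$, and for $v\in V$ we can take any edge from~$v$ to~$W$.
By~\eqref{eq:val}, it follows that
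\[
s_i(\Gamma)=
\begin{cases}
\theta & \text{if } i\in P,\\
n & \text{if } i\notin P,
\end{cases}
\qquad\text{where}\quad \theta=3(n+1)-|P|+1>2n .
\]

\proofpart{Proof of correctness.}
We show that $\Gamma$ is weakly blocked only if $\alpha(H)>k$, and blocked if $\alpha(H)>k$.

\proofonlyif
Let $C$ weakly block~$\Gamma$, and let $j\in C$.
By Observation~\ref{obs}, no member of~$C$ has a lower score in~$C$ than in~$\Gamma$.
In particular, $j$ has a friend $i\in C$.
If $i$ were the only one, we would get
\[
n\le s_i(C)\le\val_j(C)=n+2-|C|,
\]
so $C=\{i,j\}$.
Both players would then have score $n<\theta$ and thus lie outside~$P$.
But two friends outside~$P$ form a coalition of~$\Gamma$, which cannot weakly block.
Hence $j$ has at least two friends in~$C$.
As no player has more than one friend outside~$P$, we can choose $i\in P$, which gives
\begin{equation}\label{eq:theta}
\val_j(C)\ge s_i(C)\ge\theta>2n .
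\end{equation}
Therefore every member of~$C$ has at least three friends in~$C$.

It follows that $C$ contains no partner.
It does contain an edge player, since no player has three friends outside~$E'$.
That edge player has only two friends outside~$Z$, so $C$ contains a cycle player.
A cycle player has just three friends and can belong to~$C$ only together with all of them; going around the cycle, we obtain $Z\cup E'\subseteq C$.
Finally, each edge player needs one of its endpoints as a third friend.
Thus $C=C_X$ for a vertex cover~$X$ of~$H'$.

For a cycle player~$j$, inequality~\eqref{eq:theta} yields $|C|\le|P|$, so $|X|\le|V|$.
Also, $X\ne V$ because $C\ne P$.
The complement of~$X$ in~$H'$ is therefore an independent set of size at least~$k$ that differs from~$W$.
Since $|W|=k$, it must lie within~$V$.
Hence $\alpha(H)\ge k$, and $\alpha(H)\ne k$ gives $\alpha(H)>k$.

\proofif
Let $I$ be an independent set of~$H$ with $|I|>k$.
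Then $X=(V\cup W)\setminus I$ is a vertex cover of~$H'$, and $|C_X|<|P|$.
All members of~$C_X$ have at least three friends in~$C_X$, so by~\eqref{eq:val} their valuations, and hence their scores, exceed~$\theta$.
By Observation~\ref{obs}, $C_X$ blocks~$\Gamma$.
\end{proof}

\subsection{Average-Based EQ and AL AHGs}

The second reduction exploits the effect seen in Example~\ref{ex}.
When a clique admits an outsider with few friends, the outsider's friends bear a cost, while the other members gain.
We arrange that all members can gain only if each element of~$U$ bears this cost exactly once.
Recall that a \emph{split graph} is a graph whose vertices can be partitioned into a clique and an independent set.

\begin{theorem}\label{thm:avg}
For average-based AHGs with EQ or with AL preferences, verifying core stability and verifying strict core stability are both $\conp$-complete.
This holds even if the network of friends is a split graph and all but one of the given coalitions are singletons.
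\end{theorem}

\begin{proof}
Let $(U,\calS)$ be an instance of \textsc{Exact Cover by 3-Sets}.
Adding six new elements and two disjoint triples covering them preserves the answer, so we may assume that at least six elements lie in only one set each.
Let $|U|=3q$ and $d=3q+1$.

\proofpart{Construction.}
The players are the elements of~$U$, the sets in~$\calS$, two further players $a$ and~$b$, and $(4q+2)^2$ players without friends, whose only purpose is to make $n$ large.
The players in $K=U\cup\{a,b\}$ form a clique, each set is friends with its three elements, and there are no other friendships.
This is a split graph.
Put
\[
\Gamma=\{K\}\cup\bigl\{\{i\}\mid i\in N\setminus K\bigr\}.
\]
In~$\Gamma$, valuation and score both equal $dn$ for the players in~$K$, and zero for all others.

\proofpart{Proof of correctness.}
We show that $\Gamma$ is weakly blocked only if $\calS$ contains an exact cover, and blocked if it does.

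\proofonlyif
Let $C$ weakly block~$\Gamma$.
For $v\in C\cap K$, let $t_v$ be the number of sets in $C\cap\calS$ that contain~$v$.
Some $t_v$ is positive.
Otherwise, by~\eqref{eq:bounds}, valuation and score in~$C$ would be at most~$dn$ for the players in $C\cap K$ and at most zero for those in $C\setminus K$, so nobody would gain.

Choose $u\in C\cap K$ such that $t=t_u\ge1$ is maximum, and let $r=|K\setminus C|$.
By Observation~\ref{obs}, $s_u(C)\ge dn$.
By~\eqref{eq:bounds}, the numbers $\deg_C(j)-d$ with $j\in R_u(C)$ therefore have a nonnegative sum.
Each $v\in R_u(C)\cap K$ contributes $t_v-r$ to this sum, and each of the $t$ sets in $R_u(C)$ contributes at most $3-d=-(3q-2)$.
Hence
\begin{equation}\label{eq:key}
(3q-2)\,t\;\le\sum_{v\in R_u(C)\cap K}(t_v-r).
\end{equation}
Since $a$ and $b$ lie in no set and six elements lie in only one, the right-hand side is at most $6+(3q-6)t$.
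Thus $4t\le6$, that is, $t=1$.
Next, $r=0$, for otherwise no term on the right would be positive.
So $C$ contains all of~$K$, and no element lies in two sets of $C\cap\calS$.
By~\eqref{eq:key}, these disjoint triples cover at least $3q-2$ elements, and hence all~$3q$.
They form an exact cover.

\proofif
Let $C$ consist of~$K$ and the $q$ sets of an exact cover.
Then $|C|=4q+2$, so $n\ge|C|^2$.
The number $\deg_C(j)-d$ equals $1$ if $j$ is an element, $0$ if $j\in\{a,b\}$, and $-(3q-2)$ if $j$ is a set.
For each $v\in K$, the set $R_v(C)$ contains at least $3q-1$ elements of~$U$ and at most one member of~$\calS$, so these numbers sum to at least~$1$ over $R_v(C)$.
By~\eqref{eq:bounds},
\[
s_v(C)>n\Bigl(d+\frac1{|C|}\Bigr)-|C|\ge dn .
\]
Every member of~$C$ has a friend in~$C$ and thus, by~\eqref{eq:bounds}, a positive valuation, so the sets in~$C$ have positive scores.
By Observation~\ref{obs}, $C$ blocks~$\Gamma$.
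\end{proof}

\section{Conclusions and Open Questions}

Theorems~\ref{thm:min} and~\ref{thm:avg} contain all four $\conp$-completeness results of Rothe and Schlotter~\cite[Theorems~3.2, 3.6, and~3.8]{RS}, and they answer the question raised there about verifying strict core stability for the same four models.
We have not addressed that question for SF preferences or for the nonhedonic games of~\cite{KCR,HKR}, nor the complexity of deciding whether a (strictly) core-stable coalition structure exists.

The two constructions suggest further restrictions to examine.
Is verification in the min-based models still hard on split graphs?
Is it hard in the average-based models if the network has bounded degree, which rules out the large clique in Theorem~\ref{thm:avg}?

\end{document}
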